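# A short proof of Stone's theorem on large deviations of empirical probability measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent, identically distributed observations on any measurable space, Stone proved Sanov's formula for the exponential rate of $P(P_n\in\Omega)$ under a condition (C) involving finite partitions. We prove his theorem, under the same condition, by bounding the indicator of the event on both sides by likelihood ratios and integrating. No multinomial coefficient appears, and the only limit theorem used is the weak law of large numbers. The devices are classical, and the simplification lies in the steps they make unnecessary.

*Key words and phrases.* Large deviations, empirical probability measures, Sanov's theorem, likelihood ratios.

## 1. Introduction and summary

Stone (1974) established a general form of a theorem of Sanov (1957), in the following setting. Let $x_1,\dots,x_n$ be independent observations with distribution $P$ on a measurable space $X$, and let $P_n$ be their empirical probability measure. For a probability measure $Q$ on $X$, and a set $\Omega$ of such measures, write

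$$I(Q)=\int\log\frac{dQ}{dP}\,dQ,\qquad I(\Omega)=\inf_{Q\in\Omega}I(Q),$$

with $I(Q)=\infty$ unless $Q\ll P$. As in Stone's paper, $P(P_n\in\Omega)$ is supposed to be defined for every $n$.

*Additional notation.* A partition $D$ consists of finitely many measurable cells $X_1,\dots,X_h$, each of positive $P$-probability. With $0\log 0=0$, put

$$I(Q,D)=\sum_i Q(X_i)\log\frac{Q(X_i)}{P(X_i)},\qquad I(\Omega,D)=\inf_{Q\in\Omega}I(Q,D).$$

Stone's condition (C) requires that

**(C1)** $I(\Omega)<\infty$,

and that each $\varepsilon>0$ admit a measure $R\in\Omega$, a partition $D$ and a number $\delta>0$ for which

**(C2)** $I(\Omega,D)\le I(R,D)<I(\Omega,D)+\varepsilon$,

**(C3)** $\Omega$ contains every $Q$ with $\max_i|Q(X_i)-R(X_i)|<\delta$.

His main result is the subject of Section 2.

**THEOREM 1 (Stone).** *If $\Omega$ satisfies* (C), *then, as $n\to\infty$,*

$$P(P_n\in\Omega)=\exp\{-nI(\Omega)+o(n)\}.$$

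Stone's proof rests on the multinomial estimates of Hoeffding (1965). Estimates of the same kind underlie the extension by Groeneboom, Oosterhoff and Ruymgaart (1979) and the simple proof of Sanov's theorem by Csiszár (2006). The proof below replaces them by the fact that a likelihood ratio has integral one. A single family of step-function densities gives the upper bound, the lower bound and the identification of the rate. Section 4 compares the proofs and gives the sources of the ideas.

To cover Stone's application to distribution functions, Section 3 also proves his sufficient condition for (C), whose hypotheses come from Hoadley (1967). This plays no part in the proof of Theorem 1. On the real line, let $s(Q,Q')$ be the supremum distance between the distribution functions of $Q$ and $Q'$.

**THEOREM 2 (Stone).** *Let $X$ be the real line and let $P$ have a continuous distribution function. Let $T$ be a real function on the probability measures on $X$, uniformly continuous for $s$, and put $\Omega_r=\{Q\mid T(Q)\ge r\}$. If $r\mapsto I(\Omega_r)$ is finite and continuous at $r=0$, then $\Omega=\Omega_0$ satisfies* (C).

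## 2. Proof of Theorem 1

Given a partition $D$ and a probability measure $Q$, let $f_Q$ be the function equal to $Q(X_i)/P(X_i)$ on $X_i$. Let $\bar Q$ be the probability measure with density $f_Q$ relative to $P$. Then $\bar Q$ and $Q$ give the same mass to each cell, and

$$I(Q,D)=\int\log f_Q\,dQ=I(\bar Q)\le I(Q).\tag{2.1}$$

The equalities hold by definition. For the inequality we may suppose that $I(Q)<\infty$. With $g=dQ/dP$, the bound $\log t\le t-1$ then gives $\int\log(f_Q/g)\,dQ\le\int_{\{g>0\}}f_Q\,dP-1\le0$.

Now fix $\varepsilon>0$, take $R$, $D$ and $\delta$ from (C), and write $J=I(\Omega,D)$.

**LEMMA 2.1.** $\quad\{1-o(1)\}\,e^{-n\varepsilon}\le e^{nJ}P(P_n\in\Omega)\le(n+1)^h.$

**PROOF.** On $X^n$, the function $L_Q=f_Q(x_1)\cdots f_Q(x_n)$ is the density of $\bar Q^n$ relative to $P^n$. It depends on $Q$ only through the cell masses. Let $S$ be the sum of the distinct $L_Q$ for which these masses are all multiples of $1/n$. This sum has at most $(n+1)^h$ terms. Let $B$ be the event that

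$$\max_i|P_n(X_i)-R(X_i)|<\delta\qquad\text{and}\qquad L_R\le e^{n(J+\varepsilon)}.$$

At every point of $X^n$,

$$e^{-n\varepsilon}L_R\,\mathbf 1_B\ \le\ e^{nJ}\,\mathbf 1_{\{P_n\in\Omega\}}\ \le\ S.\tag{2.2}$$

The first inequality holds because $P_n\in\Omega$ on $B$, by (C3). For the second, take a point whose empirical measure $Q$ lies in $\Omega$. Then $L_Q$ is a term of $S$, and its value at that point is $\exp\{n\int\log f_Q\,dQ\}=e^{nI(Q,D)}\ge e^{nJ}$.

Integrating (2.2) with respect to $P^n$ gives

$$e^{-n\varepsilon}\bar R^n(B)\le e^{nJ}P(P_n\in\Omega)\le(n+1)^h.$$

Under $\bar R$, the function $\log f_R$ is almost surely bounded and has mean $I(R,D)$, which is less than $J+\varepsilon$ by (C2). By the weak law of large numbers, $P_n(X_i)\to R(X_i)$ for each $i$ and $n^{-1}\log L_R\to I(R,D)$, in $\bar R^n$-probability. Hence $\bar R^n(B)\to1$. ∎

**LEMMA 2.2.** $\quad J\le I(\Omega)<J+\varepsilon.$

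**PROOF.** Taking infima over $\Omega$ in (2.1) gives $J\le I(\Omega)$. By (C3), $\bar R\in\Omega$, so $I(\Omega)\le I(\bar R)=I(R,D)<J+\varepsilon$. ∎

By Lemma 2.1, the upper and lower limits of $-n^{-1}\log P(P_n\in\Omega)$ lie in $[J,J+\varepsilon]$. By Lemma 2.2, so does $I(\Omega)$. Since $\varepsilon$ is arbitrary, the three numbers are equal, and Theorem 1 is proved. ∎

## 3. Proof of Theorem 2

Condition (C1) is assumed. Given $\varepsilon>0$, continuity at $r=0$ provides $\rho>0$ and $R\in\Omega_\rho\subset\Omega$ with

$$I(R)<I(\Omega_{-\rho})+\varepsilon<\infty.\tag{3.1}$$

Choose $\eta>0$ so that $s(Q,Q')<2\eta$ implies $|T(Q)-T(Q')|<\rho$. Next choose an integer $h$ with $\eta\log h>I(R)+1$. Since $P$ has no atoms, there is a partition $D$ of the line into $h$ consecutive intervals of probability $1/h$. Put $\delta=\eta/h$. We claim that

$$I(Q,D)\le I(R)\ \text{ and }\ \max_i|Q'(X_i)-Q(X_i)|<\delta\quad\Longrightarrow\quad T(Q')>T(Q)-\rho.\tag{3.2}$$

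To see this, write $q_i=Q(X_i)$. Every term of

$$I(Q,D)=\sum_i\{q_i\log(hq_i)-q_i+1/h\}$$

is nonnegative, so each is at most $I(R)$. Therefore

$$q_i\log h\le I(R)+q_i-q_i\log q_i\le I(R)+1,$$

and $q_i<\eta$. At the endpoints of the cells, the distribution functions of $Q$ and $Q'$ differ by less than $h\delta=\eta$. By monotonicity, $s(Q,Q')\le\eta+\max_iq_i<2\eta$, which proves (3.2).

By (2.1) we may take $Q=R$ in (3.2). Since $T(R)\ge\rho$, this gives (C3).

For (C2), let $Q\in\Omega$. If $I(Q,D)\le I(R)$, then (3.2) puts $\bar Q$ in $\Omega_{-\rho}$, so $I(Q,D)=I(\bar Q)\ge I(\Omega_{-\rho})$. Otherwise $I(Q,D)>I(R)\ge I(\Omega_{-\rho})$. Thus $I(\Omega,D)\ge I(\Omega_{-\rho})$, and (2.1) and (3.1) give

$$I(\Omega,D)\le I(R,D)\le I(R)<I(\Omega,D)+\varepsilon.\qquad∎$$

## 4. Discussion

The shortest earlier route to Theorem 1 known to us is Stone's reduction to a partition, with Hoeffding's theorem replaced by the method of types. That method appears in Cover and Thomas (2006, Chapter 11) and is applied to partitions by Csiszár (2006). It starts from the estimate

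$$(n+1)^{-h}e^{-nI(Q,D)}\le P\{P_n(X_i)=Q(X_i)\text{ for all }i\}\le e^{-nI(Q,D)},\tag{4.1}$$

valid when all the $nQ(X_i)$ are integers. Most of the work is in the lower bound, which takes three steps:

1. Prove the left side of (4.1), by Stirling's formula or by locating the largest multinomial probability.
2. Approximate $R$, for each $n$, by an $n$-point empirical measure.
3. Control the resulting change in $I(\cdot,D)$.

Section 2 needs none of these steps. The measure $\bar R$, which Stone already needs in order to identify the rate, also supplies the lower bound. His refinements of partitions and suprema over partitions are not needed either, because the rate and $I(\Omega)$ are confined to the same interval.

The only added ingredient is the weak law for variables with finitely many values, and it conceals no large deviation estimate. Let $\sigma^2$ be the variance of $\log f_R$ under $\bar R$, and put $\gamma=J+\varepsilon-I(R,D)>0$. Chebyshev's inequality gives $\bar R^n(B)\ge1-c/n$, where $c=\delta^{-2}+\sigma^2\gamma^{-2}$. So under (C), for every $\varepsilon>0$ and every $n$,

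$$(1-c/n)\,e^{-n\{I(\Omega)+\varepsilon\}}\le P(P_n\in\Omega)\le(n+1)^h e^{-n\{I(\Omega)-\varepsilon\}},$$

where $c$ and $h$ depend on $\varepsilon$ but not on $n$. The outer members of (2.2) are measurable, so these bounds hold for inner and outer probabilities even when $\{P_n\in\Omega\}$ is not measurable. The proof of Lemma 2.2 also shows that (C1) follows from the rest of (C).

Neither half of (2.2) is a new device. The left half is the change of measure that goes back to Cramér (1938), in the form used for the Chernoff–Stein lemma (Cover and Thomas (2006), Section 11.8). It is a standard source of lower bounds of Sanov's kind. The right half is the upper bound of the method of types, expressed through maximised likelihoods as in Shtarkov (1987). The measure $\bar R$ and the argument of Lemma 2.2 come from Stone's Lemma 2.3. What is offered here is their combination into a shorter complete proof of Theorem 1.

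The earlier work closest in aim is that of Sievers (1976). According to its abstract, on which our description relies, it obtains Sanov's formula under conditions based on likelihood ratio approximations and shows these to be strictly more general than Stone's. Here the likelihood ratios are read directly from (C), with no intermediate condition. The short entropy arguments of Csiszár (1984) and Balsubramani (2020) give the upper bound with exponent $I(\Omega)$ under convexity assumptions, which (C) does not make.

Section 3 uses Stone's equiprobable intervals, together with his observation that bounded information forces every cell to have small mass. The last paragraph of his proof asserts a finite bound for $I$ throughout a nonempty $s$-open set. This cannot be taken literally, since such a set contains discrete distributions, for which $I=\infty$. Choosing $R$ by (3.1), before the partition, avoids that step.
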